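\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle_F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}

\title{Morse Index and Sharp Curvature at Stationary Points\\
of the Entrywise $\ell_4$ Norm on the Orthogonal Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumal and Jin showed that every stationary point of
\[
Q\longmapsto \lVert Q\rVert_4^4=\sum_{i,j=1}^r q_{ij}^4
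\]
on $\Or(r)$, apart from the signed permutations, has a direction of positive
curvature. We determine, up to a logarithm, how many such directions there must
be. If $n$ rows of a stationary point are not signed coordinate vectors, then
its Hessian has at least $cn/\log n$ positive eigenvalues, with $c>0$ absolute.
A reflection gives an example with at most $n-1$. We also find the optimal
strict-saddle constant: for $n\ge100$ the largest normalized curvature is at
least $4/n$, and equality characterizes Hadamard matrices. The index bound comes
from a scale-invariant average of second variations, which is controlled by a
Schur multiplier estimate.
\end{abstract}

We write $Q^{\circ p}=(q_{ij}^p)$ for entrywise powers, $J$ for the all-ones
matrix, and $x\wedge y=xy^\top-yx^\top$. Unmarked norms are Euclidean for
vectors and spectral for matrices. Logarithms have base two. The objective is
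\[
 f_r(Q)=\sum_{i,j=1}^r q_{ij}^4,\qquad Q\in\Or(r).
\]

\section{Problem formulation and main result}

A strict-saddle theorem supplies one positive Hessian eigenvalue at each
nonoptimal stationary point. It leaves open whether a complicated stationary
point, far below the maximum, can be stable in all but a few directions. It also
leaves open how weak the instability can be. This paper addresses both questions
for $f_r$.

For stationary $Q$ and skew-symmetric $\Omega$, put
\[
 \HH_Q(\Omega)=\frac14\,\frac{d^2}{dt^2}f_r(Qe^{t\Omega})\Big|_{t=0}.
\]
The \emph{Morse index} $\ind(Q)$ is the number of positive eigenvalues of this
quadratic form; the sign convention is that of maximization. The \emph{escape
curvature} is
\[
 \kappa(Q)=\max\{\HH_Q(\Omega):\ \Omega^\top=-\Omega,\ \lVert\Omega\rVert_F^2=2\}.
\]
This is the normalization of~\cite{Jin2026}.

Both quantities are governed by the nontrivial part of $Q$. Multiplying on both
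sides by signed permutations brings $Q$ to the form $Q'\oplus I_{r-n}$, where
$Q'\in\Or(n)$ has no entry $\pm1$. We call $Q'$ the \emph{core} of $Q$. Its
order $n$ is zero for a signed permutation and at least two otherwise.

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Earlier bound \cite{Jin2026} & This paper & Limiting example \\
\midrule
$\ind(Q)$ & $\ge1$ & $\ge cn/\log n$ & $\le n-1$ at $I-\frac2nJ$ \\[2pt]
$\kappa(Q)$ & $>0$, depending on $Q$ & $\ge4/n$ for $n\ge100$
 & $=4/n$ at Hadamard points \\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}

Zhai et al.~\cite{Zhai2020} studied $f_r$ as the population objective of
orthogonal dictionary learning and showed that its global maximizers are the
signed permutations. Earlier, Banica and Nechita~\cite{BanicaNechita2013}
derived first- and second-order conditions for entrywise $\ell_p$ norms on
$\Or(r)$. They also found families of stationary points, which include the
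reflection used below.

The closest work is that of Boumal~\cite{Boumal2024} and Jin~\cite{Jin2026}.
They proved independently that $\ind(Q)\ge1$ at every stationary point other
than a signed permutation; \cite{Jin2026} records Boumal's priority. Jin
evaluates the Hessian on a rank-two ``pivot'' at the largest squared entry $m$
of the core. The resulting bounds are $\kappa(Q)\ge m(1+3m)$ for $m\le1/3$ and
$\kappa(Q)\ge3m(1-m)$ for $m\ge1/3$. This argument produces a single direction,
and its bound tends to zero as $m\to1$. The pivot identity and the two
estimates, rederived in \eqref{eq:pivot} and \eqref{eq:pivot-bounds}, are taken
from~\cite{Jin2026}.

On the sphere, the stationary points of the analogous objective can be listed
and their indices computed; see, for example, Siu~\cite{Siu2026}. On $\Or(r)$ we
work without any such list. We sum the second variation over a family of test
directions, a strategy familiar from Lawson and Simons~\cite{LawsonSimons1973}.
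We also use the classical Hilbert-space factorization bound for Schur
multipliers (see~\cite{Paulsen2002}), and include its short proof.

\section{Main theorem}

Let $M=Q^{\circ2}$, which is doubly stochastic, and set
\[
 s_i=\sum_jM_{ij}^2,\qquad t_j=\sum_iM_{ij}^2 .
\]

\begin{theorem}[Number and strength of ascent directions]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every $r$
and every stationary point $Q$ of $f_r$ whose core has order $n\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have
\[
 \ind(Q)\ge\frac{c\,n}{\log n}.
\]
If all the numbers $s_i,t_j$ of the core lie in a union of $L$ intervals of the
form $[\tau,2\tau]$, then also $\ind(Q)\ge cn/L$.
\item We have
\[
 \kappa(Q)\ge\frac4{\max\{n,100\}},
\]
and a rank-two direction certifies this. For $n\ge100$, equality holds if and
only if $\sqrt n\,Q'$ is a Hadamard matrix.
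\end{enumerate}
For every $n\ge6$, the matrix $I-\frac2nJ\in\Or(n)$ is stationary, is its own
core, and has index at most $n-1$. Thus \textup{(i)} is optimal up to a factor
$O(\log n)$.
\end{theorem}

Since $f_r(Q)\ge r-n$, part (i) confines the stationary points of small index to
a bounded number of coordinates.

\begin{corollary}\label{cor:low}
There is an absolute constant $C$ such that, in every dimension $r$, a
stationary point of index $k\ge1$ has a core of order at most $Ck\log(2k)$. In
particular, $f_r(Q)\ge r-Ck\log(2k)$.
\end{corollary}

Part (i) is proved in Section~\ref{sec:index} and part (ii) in
Section~\ref{sec:curvature}. The reflection is treated in
Section~\ref{sec:edge}.

\section{First-order condition}

The derivative of $f_r(Qe^{t\Omega})$ at zero is $4\ip{A}{\Omega}$, where
$A=Q^\top Q^{\circ3}$. Hence $Q$ is stationary exactly when $A$ is symmetric,
which we assume from now on. Let
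\[
 x_i=Q^\top e_i,\qquad W_i=\diag(M_{i1},\dots,M_{ir}).
\]
The $x_i$ form an orthonormal basis. Symmetry gives
$AQ^\top=(Q^{\circ3})^\top$, and so
\begin{equation}\label{eq:first}
 \boxed{Ax_i=W_ix_i,\qquad x_i^\top Ax_i=s_i,\qquad A_{jj}=t_j.}
\end{equation}

Transposition and multiplication by signed permutations are isometries that
preserve $f_r$. They therefore preserve stationarity, $\ind$ and $\kappa$.
Transposition exchanges the $s_i$ with the $t_j$ and replaces $A$ by $QAQ^\top$.

The core of a stationary point is stationary, because $A$ is block diagonal at
$Q'\oplus I$. Extending skew matrices by zero shows that
\begin{equation}\label{eq:core}
 \ind(Q)\ge\ind(Q'),\qquad \kappa(Q)\ge\kappa(Q').
\end{equation}

\section{Second-order formula}

Differentiating twice gives
$\HH_Q(\Omega)=3\sum_{i,j}M_{ij}(Q\Omega)_{ij}^2+\ip{A}{\Omega^2}$. Written row
by row, this is
\begin{equation}\label{eq:hessian}
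 \boxed{\HH_Q(\Omega)=3\sum_i(\Omega^\top x_i)^\top W_i(\Omega^\top x_i)
 -\Lambda(\Omega),\qquad \Lambda(\Omega)=\tr(A\Omega^\top\Omega).}
\end{equation}
Each term in the sum is nonnegative. If $\lVert x\rVert=1$ and $y\perp x$, then
\begin{equation}\label{eq:wedge}
 \Lambda(x\wedge y)=y^\top Ay+\lVert y\rVert^2x^\top Ax.
\end{equation}

Let $m=M_{ij}<1$. The pivot at $(i,j)$ is
$\Omega=x_i\wedge e_j=x_i\wedge(e_j-q_{ij}x_i)$. It satisfies
$\lVert\Omega\rVert_F^2=2(1-m)$ and $Q\Omega=e_ie_j^\top-(Qe_j)x_i^\top$. By
\eqref{eq:first} and \eqref{eq:wedge}, $\Lambda(\Omega)=s_i+t_j-2m^2$. This
yields Jin's identity
\begin{equation}\label{eq:pivot}
 N_{ij}:=\HH_Q(x_i\wedge e_j)=3(MM^\top M)_{ij}+3m-4m^2-s_i-t_j.
\end{equation}
Put $S=s_i+t_j\ge2m^2$. Keeping the terms with $a=i$ or $b=j$ in
$(MM^\top M)_{ij}=\sum_{a,b}M_{ib}M_{ab}M_{aj}$ gives
$(MM^\top M)_{ij}\ge mS-m^3$. Thus $N_{ij}\ge(3m-1)S+3m-4m^2-3m^3$, and
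\begin{equation}\label{eq:pivot-bounds}
 \frac{N_{ij}}{1-m}\ge
 \begin{cases}
 3m(1-m),& m\ge1/3,\\
 m(1+3m),& m\le1/3\text{ and }S\le2m.
 \end{cases}
\end{equation}
The condition $S\le2m$ holds whenever $m$ is largest in its row and its column.

\section{Main proof: a scale-invariant average}\label{sec:index}

By \eqref{eq:core} we may assume that $Q\in\Or(n)$ is its own core. Set
\[
 k=\ind(Q),\qquad \nu=\max\{0,-\lambda_{\min}(A)\},\qquad
 \delta=\frac1{2000},\qquad K_0=\Bigl(\frac{28}{\delta}\Bigr)^2.
\]
Applying \eqref{eq:pivot-bounds} at a largest entry of $M$ shows that $k\ge1$.
Call row $i$ \emph{regular} if
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $M_{ij}\le3/4$ for all $j$;
\item $s_i\ge\nu/2$;
\item $3y^\top W_iy-\Lambda(x_i\wedge y)\le
 \delta\bigl(y^\top W_iy+s_i\lVert y\rVert^2\bigr)$ for all $y\perp x_i$.
\end{enumerate}
A column is regular if it is a regular row of $Q^\top$. Transposition changes
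neither $k$ nor $\nu$. Let $b$ be the total number of irregular rows and
columns. We prove first that $b=O(Lk)$, and then that $n=O(b+k)$.

\subsection{From unstable rows to positive eigenvalues}

Directions that are individually ascending need not span an ascending subspace.
The next lemma controls their interaction.

\begin{lemma}\label{lem:count}
Let $R$ be a set of rows. For $i\in R$, let $y_i\perp x_i$ and $u_i$ be vectors
with $u_i^\top W_iy_i=u_i^\top W_iu_i=:\omega_i\le1$. Define
\[
 \Omega(a)=\sum_{i\in R}a_i\,x_i\wedge y_i,\qquad
 \Gamma_{il}=(x_i^\top y_l)(x_l^\top W_iu_i)\quad(i,l\in R).
\]
Suppose that, for all $i\in R$ and $a\in\mathbb R^R$,
\[
 3\omega_i-\Lambda(x_i\wedge y_i)\ge\delta,\qquad
 \lVert\Gamma\rVert_F^2\le2|R|,\qquad
 \Lambda(\Omega(a))\ge-16\lVert a\rVert^2 .
\]
Then $|R|\le K_0k$.
\end{lemma}

\begin{proof}
For $i\in R$, let
$v_i=\Omega(a)^\top x_i=a_iy_i-\sum_{l\in R}a_l(x_i^\top y_l)x_l$. Since
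$W_i\succeq0$,
\[
 v_i^\top W_iv_i\ge2a_iu_i^\top W_iv_i-a_i^2\omega_i
 =\omega_ia_i^2-2a_i(\Gamma a)_i.
\]
Let $G$ be the symmetric matrix of the form $a\mapsto\Lambda(\Omega(a))$. By
\eqref{eq:hessian},
\[
 \HH_Q(\Omega(a))\ge a^\top Ka,\qquad
 K=3\diag(\omega)-3(\Gamma+\Gamma^\top)-G.
\]
The diagonal of $\Gamma$ vanishes, so $\tr K\ge\delta|R|$.

Let $\Pi$ be the spectral projection of $K$ for its positive eigenvalues, and
let $\rho$ be its rank. Every nonzero $a$ in its range has
$\HH_Q(\Omega(a))>0$. Hence $a\mapsto\Omega(a)$ is injective there, and
$\rho\le\min\{k,|R|\}$. It follows that
\[
 \delta|R|\le\tr(\Pi K)\le19\rho+6\sqrt\rho\,\lVert\Gamma\rVert_F
 \le28\sqrt{k|R|}.\qedhere
\]
\end{proof}

\subsection{Counting the irregular rows}

\paragraph{Failure of (R1).}
Entries of $M$ above $3/4$ lie in distinct rows and columns. Permute the columns
so that these entries are $M_{ii}$, $i\in R$. Put
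\[
 \epsilon_i=1-M_{ii}>0,\qquad y_i=\frac{e_i-q_{ii}x_i}{\epsilon_i},
 \qquad u_i=e_i.
\]
The $i$th coordinate of $y_i$ is one, so
$u_i^\top W_iy_i=u_i^\top W_iu_i=M_{ii}$. For $i\ne l$ we have
$\Gamma_{il}=M_{ii}q_{il}q_{li}/\epsilon_l$. Since $M_{il}\le\epsilon_l$ and
$\sum_{i\ne l}M_{li}=\epsilon_l$, we get $\lVert\Gamma\rVert_F^2\le|R|$.

Let $D=\diag(d)$, where $d_i=a_i/\epsilon_i$ on $R$ and $d_i=0$ elsewhere. Then
$Q\Omega(a)=D-QDQ$, and \eqref{eq:first} gives
\begin{align*}
 \Lambda(\Omega(a))
 &=\sum_id_i^2(s_i+t_i)-2\sum_{i,l}d_id_l\,q_{il}q_{li}^3\\
 &=\sum_{i<l}\Bigl[(d_i^2+d_l^2)(q_{il}^4+q_{li}^4)
   -2d_id_l(q_{il}^3q_{li}+q_{il}q_{li}^3)\Bigr].
\end{align*}
This is nonnegative, because $|p^3q+pq^3|\le p^4+q^4$. The same formula gives
\[
 \Lambda(x_i\wedge y_i)=\epsilon_i^{-2}\sum_{l\ne i}(M_{il}^2+M_{li}^2)\le2
 <3M_{ii}-\tfrac14 .
\]
By Lemma~\ref{lem:count}, at most $K_0k$ rows fail (R1).

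\paragraph{Failure of (R2).}
We claim that
\begin{equation}\label{eq:spectrum}
 A\text{ has at most }k+1\le2k\text{ eigenvalues smaller than }\nu.
\end{equation}
If $\nu=0$, there are no such eigenvalues and every row satisfies (R2).
Otherwise, let $\Pi$ be their spectral projection, and let $u$ be a unit
eigenvector for $-\nu$. For nonzero $v\perp u$ in the range of $\Pi$,
\[
 \HH_Q(u\wedge v)\ge-\Lambda(u\wedge v)=\nu\lVert v\rVert^2-v^\top Av>0.
\]
This proves \eqref{eq:spectrum}. Moreover $A\succeq\nu I-2\nu\Pi$, so
$s_i<\nu/2$ forces $x_i^\top\Pi x_i>1/4$. Since
$\sum_ix_i^\top\Pi x_i\le2k$, at most $8k$ rows fail (R2).

\paragraph{Failure of (R3).}
Fix one of the $L$ intervals $[\tau,2\tau]$. Let $R$ consist of the rows with
$s_i\in[\tau,2\tau]$ that satisfy (R2) and fail (R3). We may assume that $R$ is
nonempty, so $\nu\le4\tau$. For each $i\in R$, scale a violating vector $y_i$ so
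that $y_i^\top W_iy_i+s_i\lVert y_i\rVert^2=1$, and take $u_i=y_i$. Then
$3\omega_i-\Lambda(x_i\wedge y_i)>\delta$. By the Cauchy--Schwarz and Bessel
inequalities,
\[
 (x_l^\top W_iy_i)^2\le x_l^\top W_ix_l=\sum_jM_{ij}M_{lj}\le2\tau,
 \qquad
 \sum_{i\in R}(x_i^\top y_l)^2\le\lVert y_l\rVert^2\le\frac1\tau .
\]
Thus $\lVert\Gamma\rVert_F^2\le2|R|$. Finally, orthonormality of the $x_i$ gives
\[
 \Lambda(\Omega(a))\ge-\nu\lVert\Omega(a)\rVert_F^2
 \ge-4\nu\sum_{i\in R}a_i^2\lVert y_i\rVert^2\ge-16\lVert a\rVert^2 .
\]
By Lemma~\ref{lem:count}, $|R|\le K_0k$.

\medskip
Adding these counts, for $Q$ and for $Q^\top$, we obtain
\begin{equation}\label{eq:few}
 \boxed{b\le2\bigl((L+1)K_0+8\bigr)k.}
\end{equation}

\subsection{Entries in a regular row and a regular column}

Let $\mathcal R$ and $\mathcal C$ be the sets of regular rows and columns. We
describe each entry by two scale-free quantities,
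\[
 w_{ij}=\frac{2M_{ij}}{s_i+t_j},\qquad
 \theta_{ij}=\frac{s_i-t_j}{s_i+t_j}\in[-1,1].
\]
Transposition preserves $w$ and reverses the sign of $\theta$.

\begin{lemma}\label{lem:edge}
If $i\in\mathcal R$ and $j\in\mathcal C$, then $w_{ij}\le\frac23+\delta$.
\end{lemma}

\begin{proof}
Put $m=M_{ij}$ and $S=s_i+t_j$. For $y=e_j-q_{ij}x_i$, condition (R3) reads
\[
 (3-\delta)m(1-2m+s_i)\le S-2m^2+\delta s_i(1-m).
\]
Column $j$ gives the same inequality with $t_j$ in place of $s_i$. Their sum is
\[
 2m\bigl(3-\delta-(4-2\delta)m\bigr)\le S\,(2+\delta-3m).
\]
The bracket on the left is positive, because $m\le3/4$. Using
$3(3-\delta)\ge(4-2\delta)(2+\delta)$, we conclude that
\[
 w_{ij}\le\frac{2+\delta-3m}{3-\delta-(4-2\delta)m}
 \le\frac{2+\delta}{3-\delta}\le\frac23+\delta.\qedhere
\]
\end{proof}

Define
\[
 \phi(\theta)=1+\frac\theta5,\qquad \psi(\theta)=(1+\theta)\phi(\theta),
 \qquad \lambda=\frac{51}{10},
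\]
and
\[
 F(w,\theta)=3w\phi\psi-\psi^2+\lambda\psi-\frac{(\lambda+4w\phi)^2}{12}.
\]
For $|\theta|\le1$ we have $0\le\phi\le6/5$ and $0\le\psi\le12/5$.

\begin{lemma}\label{lem:scalar}
For $0\le w\le\frac23+\delta$ and $|\theta|\le1$,
\[
 \tfrac12\bigl(F(w,\theta)+F(w,-\theta)\bigr)\ge1.06-8\delta.
\]
\end{lemma}

\begin{proof}
With $z=\theta^2$, the left side equals
\[
 3w\Bigl(1+\frac{11z}{25}\Bigr)-\Bigl(1+\frac z5\Bigr)^2-\frac{36z}{25}
 +\lambda\Bigl(1+\frac z5\Bigr)-\frac{(\lambda+4w)^2}{12}-\frac{4w^2z}{75}.
\]
This is concave in each of $w$ and $z$ separately. Its minimum over
$[0,\frac23]\times[0,1]$ is therefore attained at a corner. The values at
$(w,z)=(0,0)$, $(0,1)$, $(\frac23,0)$, $(\frac23,1)$ are
\[
 \frac{773}{400},\qquad\frac{429}{400},\qquad
 \frac{11591}{10800},\qquad\frac{11551}{10800},
\]
and all of them exceed $1.06$. The remaining range of $w$ follows from
$\partial_wF=3\phi\psi-\frac23\phi(\lambda+4w\phi)\ge-8$, which holds for
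$0\le w\le1$.
\end{proof}

\subsection{The test vectors}

For $i\in\mathcal R$, put $\phi_{ij}=\phi(\theta_{ij})$ and
$\psi_{ij}=\psi(\theta_{ij})$ if $j\in\mathcal C$. Put $\phi_{ij}=\psi_{ij}=0$
if $j\notin\mathcal C$. Define $y_i\in\mathbb R^n$ by
\[
 (y_i)_j=s_i^{-1/2}\psi_{ij}q_{ij}.
\]
We estimate $\sum_iy_i^\top Ay_i$ from both sides.

\begin{lemma}\label{lem:lower}
For every $i\in\mathcal R$,
\[
 y_i^\top Ay_i\ge\sum_{j\in\mathcal C}M_{ij}
 \bigl(F(w_{ij},\theta_{ij})-12\delta\bigr)-3\sum_{j\notin\mathcal C}M_{ij}.
\]
\end{lemma}

\begin{proof}
Suppress the index $i$, and write $\mathbb E$ for the average over $j$ with
weights $M_{ij}$. Let $\mu=x^\top y=s^{-1/2}\mathbb E\psi$ and $y'=y-\mu x$, so
that $y'\perp x$. By \eqref{eq:first} and \eqref{eq:wedge},
\[
 3y'^\top Wy'-\Lambda(x\wedge y')
 =3y^\top Wy-4\mu\,x^\top Wy+3s\mu^2-s\lVert y\rVert^2-y^\top Ay.
\]
We have $y'_j=s^{-1/2}(\psi_j-\mathbb E\psi)q_{ij}$ and
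$|\psi_j-\mathbb E\psi|\le12/5$. Hence
$y'^\top Wy'+s\lVert y'\rVert^2\le2(12/5)^2<12$, and (R3) bounds the displayed
expression by $12\delta$.

The identity $1+\theta_{ij}=2s_i/(s_i+t_j)$ gives
$M_{ij}\psi_{ij}/s_i=w_{ij}\phi_{ij}$ for all $j$. Consequently
$y^\top Wy=\mathbb E[w\phi\psi]$ and $x^\top Wy=s^{1/2}\mathbb E[w\phi]$. We
obtain
\[
 y^\top Ay\ge\mathbb E[3w\phi\psi-\psi^2]
 +3(\mathbb E\psi)^2-4\,\mathbb E\psi\;\mathbb E[w\phi]-12\delta.
\]
Completing a square and then applying Jensen's inequality,
\[
 3(\mathbb E\psi)^2-4\,\mathbb E\psi\;\mathbb E[w\phi]
 \ge\lambda\,\mathbb E\psi-\frac{(\lambda+4\mathbb E[w\phi])^2}{12}
 \ge\mathbb E\Bigl[\lambda\psi-\frac{(\lambda+4w\phi)^2}{12}\Bigr].
\]
The lower bound is now a single average. The quantity being averaged is
$F-12\delta$ on $\mathcal C$, and it is $-\lambda^2/12-12\delta>-3$ off
$\mathcal C$.
\end{proof}

\begin{lemma}\label{lem:upper}
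We have $\sum_{i\in\mathcal R}y_i^\top Ay_i\le1.04\,(n+4k)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal R$ and $\mathcal C$ are nonempty. For
$(i,j)\in\mathcal R\times\mathcal C$ we have $(y_i)_j=Z_{ij}t_j^{-1/2}$, where
\[
 Z_{ij}=\frac{2\sqrt{s_it_j}}{s_i+t_j}\,\phi(\theta_{ij})\,q_{ij}.
\]
Consider the following functions in $L^2(0,\infty)$:
\[
 \alpha_i(u)=\sqrt{2s_i}\Bigl(1+\frac{2s_iu-1}5\Bigr)e^{-s_iu},\qquad
 \beta_j(u)=\sqrt{2t_j}\,e^{-t_ju}.
\]
Integration gives $\int\alpha_i^2=26/25$, $\int\beta_j^2=1$, and
$Z_{ij}=q_{ij}\int\alpha_i\beta_j$. Since $\lVert Q\rVert=1$, any vectors $a,v$
satisfy
\[
 |a^\top Zv|\le\int_0^\infty
 \Bigl(\sum_ia_i^2\alpha_i^2\Bigr)^{1/2}
 \Bigl(\sum_jv_j^2\beta_j^2\Bigr)^{1/2}du
 \le\sqrt{26/25}\;\lVert a\rVert\lVert v\rVert.
\]
Thus $0\preceq Z^\top Z\preceq1.04\,I$, however widely the $s_i$ and $t_j$ vary.

Let $\widetilde A=(A_{jl}/\sqrt{t_jt_l})_{j,l\in\mathcal C}$. Its trace is
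$|\mathcal C|$ by \eqref{eq:first}. It has at most $2k$ negative eigenvalues by
\eqref{eq:spectrum}. Each of them is at least $-2$, because $A\succeq-\nu I$ and
$t_j\ge\nu/2$ on $\mathcal C$. Its positive part $\widetilde A_+$ therefore has
trace at most $n+4k$, and
\[
 \sum_{i\in\mathcal R}y_i^\top Ay_i=\tr(\widetilde AZ^\top Z)
 \le1.04\,\tr\widetilde A_+\le1.04\,(n+4k).\qedhere
\]
\end{proof}

\subsection{Adding rows and columns}

Sum Lemma~\ref{lem:lower} over $\mathcal R$ and apply Lemma~\ref{lem:upper}.
Since the columns of $M$ sum to one,
\[
 \sum_{i\in\mathcal R,\,j\in\mathcal C}M_{ij}
 \bigl(F(w_{ij},\theta_{ij})-12\delta\bigr)
 \le1.04\,(n+4k)+3(n-|\mathcal C|).
\]
The same argument for $Q^\top$ gives this inequality with $-\theta_{ij}$ in
place of $\theta_{ij}$ and $|\mathcal R|$ in place of $|\mathcal C|$.

Add the two inequalities and use Lemmas~\ref{lem:edge} and~\ref{lem:scalar}. The
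mass of $M$ on $\mathcal R\times\mathcal C$ is at least $n-b$, and
$1.06-20\delta=1.05$. Hence $2.1\,(n-b)\le2.08\,(n+4k)+3b$, that is,
\begin{equation}\label{eq:many}
 \boxed{n\le255\,b+416\,k.}
\end{equation}
Together, \eqref{eq:few} and \eqref{eq:many} give $n\le4\cdot10^{12}Lk$. All the
$s_i$ and $t_j$ lie in $[1/n,1]$, so one can always take
$L=\lceil\log n\rceil\le2\log n$. This proves Theorem~\ref{thm:main}(i) with
$c=10^{-13}$.

\section{The sharp curvature bound}\label{sec:curvature}

Part (ii) rests on the following rigidity statement, in which entries $\pm1$ are
allowed.

\begin{proposition}\label{prop:rigid}
Let $r\ge100$, and let $Q\in\Or(r)$ be stationary and not a signed permutation.
Suppose that
\begin{equation}\label{eq:flat}
 N_{ij}\le\frac4r(1-M_{ij})\qquad\text{whenever }M_{ij}<1.
\end{equation}
Then $M=J/r$.
\end{proposition}

The next two subsections prove the proposition.

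\subsection{Entries close to one}

Call an entry $m$ of $M$ \emph{dominant} if $m\ge1/3$. By
\eqref{eq:pivot-bounds} and \eqref{eq:flat}, a dominant entry satisfies
$3m(1-m)\le4/r$. This gives $1-m\le4/r$, then $3m\ge8/3$, and finally
\begin{equation}\label{eq:dominant}
 1-m\le\frac3{2r}.
\end{equation}
In particular, dominant entries occupy distinct rows and columns. Let $d$ be
their number. We claim that $d\le r-2$.

Suppose otherwise. After signed permutations, $M_{11},\dots,M_{r-1,r-1}$ are
dominant and all $q_{ii}\ge0$. Then $q_{ii}>0.99$ for $i<r$, and every
off-diagonal entry of $M$ is at most $3/(2r)$. Also
\[
 \lVert Q-I\rVert_F^2=2\sum_i(1-q_{ii})
 \le2+2\sum_{i<r}\frac{1-M_{ii}}{1.99}<\frac{15}4.
\]
Every eigenvalue $\zeta$ of $Q$ therefore has
$|\zeta+1|^2=4-|\zeta-1|^2>1/4$. Since $Q$ is normal, the tangent vector
$X=I-Q^2=Q(Q^\top-Q)$ satisfies $\lVert Q-I\rVert_F\le2\lVert X\rVert_F$.

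The diagonal entries of $X$ are $X_{ii}=\frac12\lVert(Q^\top-Q)e_i\rVert^2\ge0$.
One column of a skew matrix carries at most half of its squared Frobenius norm,
so $\sum_{i<r}X_{ii}\ge\frac14\lVert X\rVert_F^2$. Separating the diagonal from
the off-diagonal terms in the stationarity condition gives
\[
 0=\ip{Q^{\circ3}}{X}
 \ge\frac18\lVert X\rVert_F^2-\frac3{2r}\lVert Q-I\rVert_F\lVert X\rVert_F
 \ge\Bigl(\frac18-\frac3r\Bigr)\lVert X\rVert_F^2 .
\]
Thus $X=0$ and $Q=I$, contrary to the hypothesis.

\subsection{Averaging the remaining pivots}

Delete from $M$ the rows and columns of the dominant entries. The remaining
matrix $B$ has order $h=r-d\ge2$. Entries of $M$ that share a row or column with
$B$, but lie outside $B$, are at most $3/(2r)$. If the largest entry of $B$
exceeds $3/(2r)$, it is therefore largest in its row and column of $M$. In that
case \eqref{eq:pivot-bounds} and \eqref{eq:flat} bound it by $4/r$. So in all
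cases
\[
 0\le B_{ij}\le4/r.
\]

Write $\sum B_{ij}=h(1-\epsilon)$. The rows of $B$ have total mass $h\epsilon$
outside $B$, and so do its columns. By \eqref{eq:dominant},
$h\epsilon\le3d/(2r)\le3/2$. Since $\sum B_{ij}\le4h^2/r$, it follows that
$h-4h^2/r\le3/2$. This concave function of $h$ exceeds $3/2$ both at $h=2$ and
at $h=r/5$. Hence
\begin{equation}\label{eq:h}
 h>\frac r5,\qquad 0\le\epsilon\le\frac{15d}{2r^2}.
\end{equation}

All sums below run over the entries of $B$. By \eqref{eq:flat},
\[
 \Sigma:=\sum B_{ij}\Bigl(N_{ij}-\frac4r(1-B_{ij})\Bigr)\le0.
\]
Testing $B$ on the constant vector shows that $\lVert B\rVert\ge1-\epsilon$, so
\[
 \sum B_{ij}(MM^\top M)_{ij}\ge\lVert B^\top B\rVert_F^2\ge(1-\epsilon)^4.
\]
The row and column sums of $B$ are at most one, so
\[
 \sum B_{ij}(s_i+t_j)\le2\lVert B\rVert_F^2+2\cdot\frac3{2r}\,h\epsilon
 \le2\lVert B\rVert_F^2+3\epsilon.
\]
With $g(x)=(1+4/r)x^2-4x^3$, identity \eqref{eq:pivot} now yields
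\[
 \Sigma\ge3(1-\epsilon)^4+\sum g(B_{ij})-3\epsilon-\frac{4h}r .
\]
The function $g$ is strictly convex on $[0,4/r]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \sum g(B_{ij})\ge\Bigl(1+\frac4r\Bigr)(1-\epsilon)^2-\frac{4(1-\epsilon)^3}h,
\end{equation}
with equality only when $B$ is constant. Using
$(1-\epsilon)^p\ge1-p\epsilon$ for $p=2,4$, and then \eqref{eq:h}, we find
\[
 0\ge\Sigma\ge\frac{4d}r-\frac{4d}{rh}-18\epsilon
 \ge\frac dr\Bigl(4-\frac{155}r\Bigr).
\]
Since $r\ge100$, this forces $d=0$. Then $B=M$, $\epsilon=0$, and equality holds
in \eqref{eq:jensen}. Thus $M=J/r$, which proves Proposition~\ref{prop:rigid}.

\subsection{The bound and its equality case}

After normalization, the pivot at $(i,j)$ has curvature $N_{ij}/(1-M_{ij})$.

Let $n\ge100$, and apply Proposition~\ref{prop:rigid} to the core $Q'$. Either
some pivot has curvature greater than $4/n$, or $\sqrt n\,Q'$ is a Hadamard
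matrix. In the second case, \eqref{eq:pivot} shows that every pivot of the core
has curvature exactly $4/n$. Moreover, at $Q=Q'\oplus I$ we then have
$A=\frac1nI\oplus I$. If $\Omega_{11}$ is the leading $n\times n$ block of a
skew matrix $\Omega$, then
\[
 \HH_Q(\Omega)\le\frac3n\lVert\Omega_{11}\rVert_F^2
 -\frac1n\lVert\Omega\rVert_F^2\le\frac2n\lVert\Omega\rVert_F^2 .
\]
So $\kappa(Q)=4/n$ in this case.

If $n<100$, apply the proposition to $Q'\oplus I_{100-n}$. Some pivot has
curvature greater than $4/100$. At a zero entry outside the block $Q'$, both
$M_{ij}$ and $(MM^\top M)_{ij}$ vanish, so $N_{ij}<0$. The pivot therefore
belongs to $Q'$. This completes the proof of Theorem~\ref{thm:main}(ii).

\section{Edge cases and degeneracies}\label{sec:edge}

\begin{enumerate}[label=\textup{(\alph*)}]
\item \textbf{The reflection.}
Let $Q=I-\frac2nJ$ with $n\ge6$. It has no entry $0$ or $\pm1$, and
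\[
 Q^{\circ3}=\alpha I-\frac8{n^3}J,\qquad \alpha=1-\frac6n+\frac{12}{n^2}.
\]
Thus $A$ is symmetric and acts as $\alpha$ on $\mathbf 1^\perp$. If $\Omega$ is
skew and $\Omega\mathbf 1=0$, then $Q\Omega=\Omega$ has zero diagonal, and
\[
 \HH_Q(\Omega)=\Bigl(\frac{12}{n^2}-\alpha\Bigr)\lVert\Omega\rVert_F^2
 =-\Bigl(1-\frac6n\Bigr)\lVert\Omega\rVert_F^2\le0.
\]
These $\Omega$ form a subspace of codimension $n-1$. Hence $\ind(Q)\le n-1$,
which is the last assertion of Theorem~\ref{thm:main}.

\item \textbf{Direct sums.}
For a direct sum of $n/2$ rotations by $45^\circ$ we have $A=I/2$. The Hessian
is positive on the block-diagonal skew matrices and negative on their orthogonal
complement. The index is exactly $n/2$.

\item \textbf{A single scale.}
For normalized weighing matrices and for stationary circulant matrices, all
$s_i$ and $t_j$ coincide. Then $L=1$, and the index is at least $cn$. The
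examples in (a) and (b) have $L=1$, so this order is optimal.

\item \textbf{Zeros and degenerate Hessians.}
No entry of $Q$ is assumed to be nonzero. Stationary points need not be
isolated, and null directions of the Hessian are not counted in the index.
\end{enumerate}

\section{Proof scope and technical checks}

\begin{enumerate}[label=\arabic*.]
\item \textbf{The logarithm:} inequality \eqref{eq:many} loses only a constant.
The factor $L$ enters when rows failing (R3) are counted one scale at a time. We
have not proved that it can be removed.
\item \textbf{Constants:} no attempt was made to optimize $c$, so part (i)
describes an order of growth. The bound $4/n$ in part (ii) is attained whenever
a Hadamard matrix of order $n$ exists, but it is proved only for $n\ge100$.
\item \textbf{Indefinite multipliers:} the matrix $A$ may have negative
eigenvalues. Their number is bounded in \eqref{eq:spectrum}, and (R2) limits
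their effect.
\item \textbf{Numerical content:} Lemma~\ref{lem:scalar} reduces by concavity to
four rational evaluations. No computer search is involved.
\end{enumerate}

\end{document}
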